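# Knowledge-State Planning without Forgetting: Complexity and Length of Secure Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the planning language $\mathcal K$ of Eiter, Faber, Leone, Pfeifer, and Polleres, deciding the existence of a secure (conformant) plan is NEXPTIME-complete when the plan length is given in binary. We study propositional domains that are *cumulative*, i.e., in which no known literal is ever given up. Standard planning then drops to NP, but secure planning remains NEXPTIME-complete, with or without a prescribed length. We then determine how long a shortest secure plan can be. For cumulative domains with $n\ge16$ fluents and at most $N$ statements, where $N\ge n^3$, the worst case is $(\Theta(\min\{n,\log N\}))^n$. For such polynomial $N$ this is $2^{n\log\log n\pm O(n)}$. For unlimited $N$ we give an exact formula, which is asymptotic to $(\sqrt e-1)2^{n-1}n!$. The upper bounds rest on the minimality of answer sets and do not survive the smallest relaxation: if a single literal may be forgotten once, then shortest secure plans can be doubly exponential, and deciding the existence of a secure plan of any length is EXPSPACE-complete.

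**Keywords:** Answer sets, conformant planning, computational complexity, delete-free planning, knowledge states, plan length

## 1 Introduction

An agent with incomplete information may need a plan that works in every situation it considers possible. Such plans are called *secure* or *conformant*. Eiter et al. [4] introduced the language $\mathcal K$, in which states are states of knowledge and transitions are given by answer sets. They proved that deciding the existence of a secure plan whose length is given in binary is NEXPTIME-complete, and left open the search for restrictions that bring the problem into PSPACE.

Their reduction keeps the head position of a Turing machine in each state and overwrites it exponentially often. It is natural to suspect that this overwriting causes the hardness. In classical planning the suspicion is correct, since forbidding deletions lowers the complexity from PSPACE to NP [3]. For knowledge states, the corresponding restriction says that what is known stays known. We call such domains *cumulative*. With $n$ fluents, the state changes at most $n$ times during any execution, however long the plan is.

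We show that this restriction leaves the complexity of secure planning unchanged. It does have a strong effect on the length of plans, and the size of that effect depends on the answer set semantics of $\mathcal K$.

### 1.1 Contributions

All results concern propositional domains. Logarithms are to base 2.

**(1)** We strengthen the NEXPTIME lower bound of [4, Theorem 5.6]. It holds for cumulative domains that are plain (and thus deterministic), in which every single action is always executable, and in which no transition tests a fluent by default negation. Without a prescribed plan length, the problem for cumulative domains is NEXPTIME-complete as well.

**(2)** We determine the worst-case length of shortest secure plans in cumulative domains with $n\ge 16$ fluents and at most $N$ statements, $N\ge n^3$. It lies between $(\kappa/180)^n$ and $(32\kappa)^n$, where $\kappa=\min\{n,\log N\}$. The upper bound allows nondeterminism and concurrent actions, and it follows from a new bound on the number of increasing chains of answer sets. If $N$ is not limited, we determine the worst case exactly for every $n$.

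**(3)** We show that cumulativity cannot be relaxed. If one literal may be lost, and is then never regained, shortest secure plans can be doubly exponential, and existence without a prescribed length is EXPSPACE-complete.

### 1.2 Structure of the Paper

Section 2 recalls $\mathcal K$ and defines cumulative domains. Section 3 presents two representation techniques. Section 4 gives an overview of the results, and Section 5 proves them. Section 6 discusses related work, and Section 7 concludes.

## 2 Language $\mathcal K$

### 2.1 Syntax and Semantics

We recall the propositional language of [4], assuming that the background knowledge has been evaluated away. A *literal* is a fluent $x$ or its strong negation $-x$. A *state* is a consistent set of literals. A *causation rule* $r$ has the form

$$\texttt{caused } h \texttt{ if } B \texttt{ after } B'.$$

Here $h=\mathsf h(r)$ is a literal or `false`. The list $B$ consists of a set $\mathsf{post}^+(r)$ of literals and the default negations $\texttt{not }L$ of a set $\mathsf{post}^-(r)$ of literals. The list $B'$ is similar, but may also mention actions. It *holds* in a set that contains all its unnegated members and none of its default-negated ones. A rule without `after`-part is *static*. The macro `total` $x$ stands for `caused` $x$ `if not` $-x$ and `caused` $-x$ `if not` $x$.

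A *planning domain* has an `initially` section of static rules, and an `always` section of rules and conditions `executable` $\alpha$ `if` $B'$. We call all of these *statements*, and count them after macro expansion.

A set $D$ of literals *violates* $r$ if $\mathsf{post}^+(r)\subseteq D$, $\mathsf{post}^-(r)\cap D=\emptyset$, and $\mathsf h(r)\notin D$. A state $M$ is an *answer set* [6] of a set of rules if it violates none of them and has a *derivation*. This is an enumeration $L_1,\dots,L_p$ of $M$ together with rules $r_1,\dots,r_p$ from the set such that

$$\mathsf h(r_i)=L_i,\qquad \mathsf{post}^+(r_i)\subseteq\{L_1,\dots,L_{i-1}\},\qquad \mathsf{post}^-(r_i)\cap M=\emptyset .$$

The *legal initial states* are the answer sets of the set $\Pi_0$ of all static rules of both sections. For a state $s$ and an action set $A$, let $\Pi(s,A)$ consist of the rules of the `always` section whose `after`-part holds in $s\cup A$. A transition $\langle s,A,s'\rangle$ is *legal* if every action in $A$ has an executability condition that holds in $s\cup A$, and $s'$ is an answer set of $\Pi(s,A)$. We then call $s'$ a *successor* of $s$ under $A$.

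A *trajectory* of $\langle A_1,\dots,A_\ell\rangle$ is a sequence $s_0,\dots,s_\ell$ such that $s_0$ is a legal initial state and all $\langle s_{j-1},A_j,s_j\rangle$ are legal. A *goal* is a list of literals and default-negated literals. The action sequence is an *optimistic plan* if the goal holds at the end of some trajectory.

Let $S_0$ be the set of legal initial states. Call $A_j$ *applicable* to $S_{j-1}$ if every state in $S_{j-1}$ has a successor under $A_j$, and let $S_j$ be the set of all these successors. The sequence is a *secure plan* if $S_0\neq\emptyset$, each $A_j$ is applicable to $S_{j-1}$, and the goal holds in all states of $S_\ell$.

The *unique-action rules* are `caused false after` $\alpha,\alpha'$ for all pairs of distinct actions, and `caused false after not` $\alpha_1,\dots,$ `not` $\alpha_p$, listing all actions. They force exactly one action per step. A domain is *plain* if it contains these rules, its executability conditions mention only fluents, and no `if`-part in its `always` section contains default negation.

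We shall use the following standard fact.

**Lemma 2.1** *Fix a derivation of an answer set $M$, and let $D\subsetneq M$. If $L_i$ is the first literal outside $D$, then $D$ violates $r_i$. In particular, no answer set of a set of rules properly contains another.*

**Proof.** We have $\mathsf{post}^+(r_i)\subseteq D$, $\mathsf{post}^-(r_i)\cap D\subseteq\mathsf{post}^-(r_i)\cap M=\emptyset$, and $L_i\notin D$. □

### 2.2 Cumulative Domains

**Definition 2.1** A domain is *cumulative* if $s\subseteq s'$ for every legal transition $\langle s,A,s'\rangle$. It *forgets once* if there is a literal $W$ such that every legal transition satisfies $s\setminus\{W\}\subseteq s'$, and $W\in s'$ only if $W\in s$.

Our upper bounds need only these semantic properties. In our lower bounds they are evident from the syntax, because we use the *persistence rules*

$$\texttt{caused } L \texttt{ after } L.$$

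for all literals $L$, respectively for all literals except $W$.

## 3 Knowledge Representation in Cumulative Domains

### 3.1 Learning One of Several Literals

For a state $s$, let $[s]$ list the literals of $s$ and the default negations of all other literals. Thus $[s]$ holds in the state $s$ only.

Let $Y$ be a nonempty set of literals outside $s$, each consistent with $s$, and let $\alpha$ be an action. Then $\mathit{branch}(\alpha,s,Y)$ denotes the rules

$$\texttt{caused } L \texttt{ if not } L_1,\dots,\texttt{not } L_p \texttt{ after } \alpha,[s].$$

for all $L\in Y$, where $\{L_1,\dots,L_p\}=Y\setminus\{L\}$.

Suppose that $\alpha$ is executable in $s$, and that only these rules and the persistence rules apply. A literal of $Y$ is then derived exactly if no other literal of $Y$ is. Hence the successors of $s$ are precisely the states $s\cup\{L\}$ with $L\in Y$.

### 3.2 A Bomb with an Unknown Code

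Consider a bomb with a keypad $\Sigma$ and an unknown code. The bomb advances whenever the next letter of its code is pressed, and it ignores other keys. Some codes disarm the bomb when completed, and the others detonate it.

Write $u\sqsubseteq w$ if $u$ is a subsequence (not necessarily contiguous) of $w$. A *test family* is given by a Boolean circuit that maps each $y\in\{0,1\}^m$ to a word $u_y\in\Sigma^*$ of length at most $\lambda$ and to a sign. A word $w$ *passes* the family if $u_y\sqsubseteq w$ for all positive tests and $u_y\not\sqsubseteq w$ for all negative tests.

We may assume that the circuit consists of NAND gates and has the following outputs:

- $c_{j,a}$, which is true iff $u_y$ has a $j$-th letter and this letter is $a$;
- $\mathit{len}_j$, which is true iff $|u_y|=j$;
- $\mathit{neg}$, which is true iff the test is negative.

The *lock problem* of the family has the action set $\Sigma$. Its fluents are the inputs and gates of the circuit, $p_0,\dots,p_\lambda$, `ok`, and `boom`. It consists of all persistence rules, the unique-action rules, and the following.

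```
initially: total y_i.                                for each input y_i
           caused g if -g1.   caused g if -g2.
           caused -g if g1, g2.                      for g = NAND(g1,g2)
           caused p_0.
always:    caused p_j after p_{j-1}, c_{j,a}, a.     1 <= j <= λ, a in Σ
           caused ok if neg.
           caused ok if p_j, len_j.                  0 <= j <= λ
           caused boom if p_j, len_j, neg.           0 <= j <= λ
           executable a.                             a in Σ
goal:      ok, not boom
```

The domain is plain and cumulative, and there is one legal initial state for each $y$. By induction on $w$, the fluent $p_j$ is known after executing $w$ iff $j\le|u_y|$ and the first $j$ letters of $u_y$ form a subsequence of $w$. This gives:

**Lemma 3.1** *The secure plans of the lock problem are exactly the words that pass the test family.* □

## 4 Complexity of Cumulative Planning

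### 4.1 Main Problems Studied

The input is a propositional domain and a goal.

**Optimistic Planning** Given also $\ell$ in binary, is there an optimistic plan of length $\ell$?

**Secure Planning** Given also $\ell$ in binary, is there a secure plan of length $\ell$?

**Unbounded Secure Planning** Is there a secure plan of some length?

We also study an extremal function. Consider all cumulative domains with $n$ fluents and at most $N$ statements, and all goals for which a secure plan exists. Let $\Lambda(n,N)$ be the largest length of a shortest secure plan among them, and let $\Lambda(n)=\sup_N\Lambda(n,N)$.

### 4.2 Overview of Results

| planning domain | Optimistic Planning | Secure Planning | Unbounded Secure Planning | shortest secure plans |
|---|---|---|---|---|
| cumulative | NP | NEXPTIME | NEXPTIME | $(\Theta(\min\{n,\log N\}))^n$ |
| forgets once | NP | NEXPTIME | EXPSPACE | doubly exponential |
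| general | PSPACE [4] | NEXPTIME [4] | EXPSPACE (cf. [7, 16]) | doubly exponential |

Table 1: Completeness results and worst-case plan lengths. The length bound in the first row assumes $n\ge16$ and $N\ge n^3$.

**Effect of nondeterministic actions** In a deterministic cumulative domain, an action sequence has at most $3^n$ trajectories. By Lemma 5.1 below, shortest secure plans then have length at most $n3^n$. With nondeterminism and $N=n^c$, for fixed $c\geq3$, the worst case is $2^{n\log\log n\pm O(n)}$. This exceeds every polynomial in the number of states.

**Effect of default negation** If each `if`-part has at most $w$ default-negated literals, then shortest secure plans in cumulative domains have length at most $n(w+1)^n$. Theorem 5.2 shows that arbitrarily wide rules behave, in this respect, like rules of width $O(\log N)$.

**Effect of parallel actions** All upper bounds allow concurrency, and all lower bounds use sequential plans.

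**Implications for implementation** In cumulative domains, Optimistic Planning reduces to satisfiability even for binary plan lengths. Secure Planning has no polynomial reduction to QBF solving or classical planning unless PSPACE = NEXPTIME.

## 5 Derivation of Results

### 5.1 Length of Secure Plans

**Lemma 5.1** *If a shortest secure plan in a cumulative domain with $n$ fluents has $T$ trajectories, then its length is at most $nT$.*

**Proof.** We have $S_j\ne S_{j-1}$ for each $j$, since otherwise $A_j$ could be deleted. So some $s\in S_{j-1}$ has a successor $s'\ne s$ under $A_j$. As the plan is secure, this transition lies on a trajectory of the whole plan. Each trajectory changes its state at most $n$ times. □

The main step is to bound $T$. The idea is that a rule which fires certifies that all its default-negated literals have been unknown up to that moment. A few such certificates, given in advance, make all relevant rules narrow.

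**Theorem 5.2** *In a cumulative domain with $n\ge1$ fluents and at most $N$ statements, $N\ge1$, every action sequence has at most $\bigl(4\lceil\log(nN+1)\rceil\bigr)^n$ trajectories. If $|\mathsf{post}^-(r)|\le w$ for all rules $r$, it also has at most $(w+1)^n$ trajectories.*

**Proof.** Fix $\langle A_1,\dots,A_\ell\rangle$, an integer $\theta\ge1$, and linear orders on the rules and on the literals. We encode each trajectory $s_0\subseteq\dots\subseteq s_\ell$ by a *fingerprint* and by $n$ numbers from $\{1,\dots,\theta\}$.

Put $s_{-1}=\emptyset$, and $\Pi_j=\Pi(s_{j-1},A_j)$ for $j\ge1$. For each $j\ge0$, fix a derivation of $s_j$ from $\Pi_j$. For $L\in s_\ell$, let $j(L)$ be the least $j$ with $L\in s_j$. Let $r_L$ be the rule for $L$ in the derivation of $s_{j(L)}$, and let $\sigma(L)=|s_{j(L)}|\in\{1,\dots,n\}$.

*The fingerprint.* Start with $\Phi=C=\emptyset$, and process the literals $L\in s_\ell$ in order of nonincreasing $\sigma(L)$. If $|\mathsf{post}^-(r_L)\setminus C|\ge\theta$, add the pair $(r_L,\sigma(L))$ to $\Phi$ and add $\mathsf{post}^-(r_L)$ to $C$. There are $2n$ literals in all, so in the end $|\Phi|\le 2n/\theta$. The final set $\Phi$ is the fingerprint. It determines the sets

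$$C_d=\bigcup\{\mathsf{post}^-(r)\mid (r,\sigma)\in\Phi,\ \sigma>d\}.$$

*Claim.* Let $s_{j-1}\subseteq D\subsetneq s_j$ and $d=|D|$. Then

(i) $C_d\cap s_j=\emptyset$, and

(ii) $D$ violates some rule $r\in\Pi_j$ with $|\mathsf{post}^-(r)\setminus C_d|<\theta$.

For (i), let $(r_L,\sigma(L))\in\Phi$ with $\sigma(L)>d$. Then $|s_{j(L)}|>|s_{j-1}|$, so $j(L)\ge j$. Hence $s_j\subseteq s_{j(L)}$, and the latter state is disjoint from $\mathsf{post}^-(r_L)$.

For (ii), let $L$ be the first literal outside $D$ in the derivation of $s_j$. Since $s_{j-1}\subseteq D$, we have $j(L)=j$. By Lemma 2.1, $D$ violates $r_L$. Just after $L$ was processed, $|\mathsf{post}^-(r_L)\setminus C|<\theta$ held, whether or not $L$ contributed a pair. Every pair chosen until then has second component at least $\sigma(L)=|s_j|>d$. So $C\subseteq C_d$ held at that moment, and $r_L$ is the required rule. This proves the claim.

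*Decoding.* Suppose that $\Phi$ and $s_{-1},\dots,s_{j-1}$ are known. Then $\Pi_j$ is known. We recover $s_j$ by starting with $D=s_{j-1}$ and enlarging $D$ within $s_j$.

By (ii), and since $s_j$ is an answer set, $D=s_j$ holds iff $D$ violates no rule of $\Pi_j$. The decoder can therefore recognize when it is finished with $s_j$. If it is not finished, it takes the first rule $r$ with the properties in (ii).

Now $\mathsf{post}^+(r)\subseteq D\subseteq s_j$, and $s_j$ does not violate $r$. So $s_j$ contains a literal from $\{\mathsf h(r)\}\cup\mathsf{post}^-(r)$. This literal is not in $D$, because $D$ violates $r$, and it is not in $C_{|D|}$, by (i). It is thus one of at most $\theta$ candidates known to the decoder. The next number of the code names it, and it is added to $D$.

The whole trajectory uses $|s_\ell|\le n$ numbers, and we pad the code to exactly $n$ numbers. A fingerprint is a set of at most $2n/\theta$ out of at most $nN$ pairs. The number of trajectories is therefore at most

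$$(nN+1)^{2n/\theta}\,\theta^n .$$

For $\theta=\lceil\log(nN+1)\rceil$, this is at most $(4\theta)^n$. For $\theta=w+1$, the fingerprint is always empty, which gives the second bound. □

This bound is tight up to a constant factor in the base, even as a bound on plan length.

**Theorem 5.3** *Let $n\ge16$, $N\ge n^3$, and $\kappa=\min\{n,\log N\}$. Then*

$$(\kappa/180)^n\ \le\ \Lambda(n,N)\ \le\ (32\kappa)^n .$$

*The lower bound holds even for domains with the unique-action rules, one legal initial state, and at most $n\kappa$ actions.*

**Proof.** For the upper bound, combine Lemma 5.1 with Theorem 5.2. Since $\lceil\log(nN+1)\rceil\le4\log N$, we get $\Lambda(n,N)\le n(16\log N)^n\le(32\log N)^n$. Taking $w=2n$, we also get $\Lambda(n,N)\le n(2n+1)^n\le(6n)^n$.

For the lower bound, we force the plan to traverse a large tree depth-first. Let $b=\lfloor\kappa/12\rfloor$. Since $\kappa\ge12$, we have $b\ge1$ and $b\ge\kappa/24$. Split the fluents $X=\{x_1,\dots,x_n\}$ into $\lceil n/b\rceil$ consecutive blocks $B_1,B_2,\dots$ of size at most $b$.

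Call a state *open* if it has the form $s=B_1\cup\dots\cup B_{i-1}\cup U$ with $U\subsetneq B_i$. For such $s$, put $Y_s=B_i\setminus U$. The *children* of $s$ are the states $s\cup\{x\}$ with $x\in Y_s$. Each child is open or equal to $X$. The *color* of $s$ is $\mathrm{col}(s)=\sum_{x_h\in s}h \bmod b$. Distinct children of one state have distinct colors.

The actions are $\alpha_{d,c}$ for $0\le d<n$ and $0\le c<b$. The domain consists of the persistence rules, the unique-action rules, and the following statements:

- $\mathit{branch}(\alpha_{|s|,\mathrm{col}(s)},s,Y_s)$, for every open state $s$;
- `executable` $\alpha_{d,c}$ `if` $[s]$, for $s=X$ and for every open $s$ with $|s|\le d$.

The goal is $x_1,\dots,x_n$. The only legal initial state is $\emptyset$.

There are $2n$ persistence rules, at most $(nb)^2+1$ unique-action rules, at most $n2^b$ branching rules, and at most $nb(n2^b+1)$ executability conditions. The total is at most

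$$3n^24^b\le n^22^{4b}\le N^{2/3}N^{1/3}=N.$$

Define $\tau(X)=0$, and $\tau(s)=1+\sum_u\tau(u)$ for open $s$, where $u$ ranges over the children of $s$. For a set $S$ of states, let $\tau(S)=\sum_{s\in S}\tau(s)$.

Every set $S$ reached from $\{\emptyset\}$ by applicable actions satisfies the following invariant: its members are open or equal to $X$, and its open members of equal cardinality have distinct colors. To see this, assume the invariant for $S$. The action $\alpha_{d,c}$ is applicable to $S$ iff $S$ has no open state of cardinality greater than $d$. It then either leaves $S$ unchanged or replaces exactly one state, of cardinality $d$, by its children. No open state of cardinality $d+1$ was present before, so the invariant is preserved. For the same reason, $\tau(S)$ decreases by exactly 1 in the second case.

If $S\ne\{X\}$, such a decreasing step is available, namely the action for an open state of largest cardinality. The goal holds throughout $S$ iff $S=\{X\}$, that is, iff $\tau(S)=0$. So a shortest secure plan has length exactly $\tau(\emptyset)$.

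By induction, $\tau(s)$ is, for open $s$, at least the number of paths of successive children from $s$ to $X$. Hence $\tau(\emptyset)\ge\prod_i|B_i|!$. From $b^p/p!\le e^b$ we obtain

$$\prod_i|B_i|!\ \ge\ b^ne^{-b\lceil n/b\rceil}\ \ge\ (b/e^2)^n\ \ge\ (\kappa/180)^n .\qquad\Box$$

If the number of statements is not limited, the worst case can be determined exactly.

**Theorem 5.4** *For all $n\ge1$,*

$$\Lambda(n)=\sum_{j=0}^{n-1}\frac{2^j\,n!}{(n-j)!}\Bigl(1-\frac{j}{2n}\Bigr).$$

*In particular, $\Lambda(n)\sim(\sqrt e-1)\,2^{n-1}n!$.*

**Proof.** Fix a literal $G$, and let $Q$ be the set of states that do not contain its complement. Call $s\in Q$ *open* if $|s|<n$. The *children* of $s$ are the states of $Q$ obtained by adding one literal.

Let $\tau(s)$ be the number of paths of successive children that start in $s$ and end in an open state, including the path of length 0 if $s$ is open. Then $\tau(s)=0$ if $|s|=n$, and otherwise $\tau(s)=1+\sum_u\tau(u)$, summed over the children $u$. Extend $\tau$ additively to sets of states.

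There are $2^jn!/(n-j)!$ sequences of $j$ literals on distinct fluents, and a fraction $j/2n$ of them contain the complement of $G$. So $\tau(\emptyset)$ is the sum in the theorem. Substituting $i=n-j$ turns it into $2^{n-1}n!\sum_{i=1}^n(1+i/n)\,2^{-i}/i!$, which gives the asymptotic formula.

*Upper bound.* Take a shortest secure plan. Every state on one of its trajectories is contained in a state of $S_\ell$. If the goal consists of default-negated literals only, the empty plan is therefore secure. Otherwise, let $G$ be a literal that the goal requires to be known. Then all $S_j$ are subsets of $Q$.

Let $V\subseteq Q$ be an antichain of supersets of $s$. For each $u\in V$, fix a path from $s$ to $u$ and prefix it to each path counted by $\tau(u)$. A path meets $V$ at most once, so this map is injective. Hence $\tau(V)\le\tau(s)$. If $V$ is nonempty and $s\notin V$, then $s$ is open and the path of length 0 is not in the image, so $\tau(V)\le\tau(s)-1$.

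By Lemma 2.1, $S_0$ is an antichain, and thus $\tau(S_0)\le\tau(\emptyset)$. By the same lemma, the successors of a state $s$ under $A_j$ form either the set $\{s\}$ or an antichain of proper supersets of $s$. Since $S_j\ne S_{j-1}$, the second case occurs for some $s\in S_{j-1}$. Therefore $\tau(S_j)\le\tau(S_{j-1})-1$, and $\ell\le\tau(\emptyset)$.

*Lower bound.* Order the open states linearly by $\prec$. Larger states come first, and among states of equal cardinality, those containing $G$ come first.

For each open $s$, introduce an action $\alpha_s$ and the rules $\mathit{branch}(\alpha_s,s,Y_s)$, where $Y_s$ is the set of literals that lead to children of $s$. Using conditions $[u]$, make $\alpha_s$ executable in $u\in Q$ iff $|u|=n$ or $s\preceq u$. Add the persistence and unique-action rules, and take the goal $G$.

Execution starts in $\{\emptyset\}$. An applicable action either leaves the current set $S$ unchanged or replaces its $\prec$-least open state by its children. The latter is possible whenever $S$ has an open state. It decreases $\tau(S)$ by exactly 1, because open children precede their parent and so were not in $S$.

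It remains to show that the goal is not reached early. We claim that the $\prec$-greatest open state $s$ of $S$, if there is one, does not contain $G$. This is true initially. The state $s$ remains the greatest open state until it is replaced, and at that moment it is the only open state. If its children are open, then at least two fluents are unknown in $s$. So some child lacks $G$, and hence the greatest child lacks $G$. This proves the claim.

States of $Q$ that are not open contain $G$. Consequently, the goal holds throughout $S$ iff $\tau(S)=0$, and a shortest secure plan has length $\tau(\emptyset)$. □

### 5.2 Optimistic and Secure Planning

**Theorem 5.5** *Optimistic Planning is* NP*-complete for cumulative domains, and for domains that forget once.*

**Proof.** Along a trajectory, each literal changes its status at most once. So a trajectory with more than $2n$ transitions has a transition $\langle s,A,s\rangle$, which can be deleted or repeated. We may therefore replace $\ell$ by $\min\{\ell,2n+1\}$, guess a trajectory, and verify it in polynomial time.

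The NP-hardness proof in [4, Theorem 5.3] uses plan length 0, and it is unaffected by adding the persistence rules. Adding a fresh fluent with its two persistence rules yields a domain that also forgets once. □

For secure plans, we encode exponentially large formulas by tests of polynomial length. A *succinct 3CNF* $\psi$ is given by $k\ge1$ in unary and a circuit that maps indices to clauses. Each clause has one to three literals over the variables $0,\dots,2^k-1$. Satisfiability of such formulas is NEXPTIME-complete [15, Chapter 20].

Let $\Sigma=\{a_1,\dots,a_k,\mathtt t,\mathtt f\}$. The *skeleton* of a word over $\Sigma$ is obtained by deleting all letters $\mathtt t$ and $\mathtt f$. Define the words

$$Z_0=\varepsilon,\qquad Z_i=Z_{i-1}\,a_i\,Z_{i-1}.$$

The word $Z_k$ has length $z=2^k-1$. Its letter at position $p$ is $a_i$, where $2^{i-1}$ is the largest power of 2 dividing $p$. In every nonempty factor of $Z_k$, the letter with the highest index occurs exactly once.

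The next lemma is a special case of [9, Eq. (3.4)]. We include its short proof.

**Lemma 5.6** *If a word $u$ over $a_1,\dots,a_k$ has the same subsequences of length at most $k+1$ as $Z_k$, then $u=Z_k$.*

**Proof.** The case $k=0$ is trivial. For $k\ge1$, the letter $a_k$ occurs exactly once in $u$, say $u=u'a_ku''$. Let $v$ be a word over $a_1,\dots,a_{k-1}$ with $|v|\le k$. Then $v\sqsubseteq u'$ iff $va_k\sqsubseteq u$ iff $va_k\sqsubseteq Z_k$ iff $v\sqsubseteq Z_{k-1}$. By induction, $u'=Z_{k-1}$. Symmetrically, $u''=Z_{k-1}$. □

A word $w$ with skeleton $Z_k$ has *gaps* $\gamma_0,\dots,\gamma_z\in\{\mathtt t,\mathtt f\}^*$, where $\gamma_x$ is preceded by exactly $x$ skeleton letters. We show that short subsequences can address individual gaps.

For $0\le x\le y\le z$, let $Z(x,y]$ be the factor of $Z_k$ at the positions $x+1,\dots,y$. Obtain $\beta(x,y)$ from this factor by keeping those letters whose index exceeds all indices to their left, or all indices to their right, within the factor. This word has length at most $2k$, and it is computable in time polynomial in $k$.

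For $x_1<\dots<x_p$ and nonempty words $v_i\in\{\mathtt t,\mathtt f\}^*$, put

$$\langle x_1{:}v_1,\dots,x_p{:}v_p\rangle=\beta(0,x_1)\,v_1\,\beta(x_1,x_2)\,v_2\cdots v_p\,\beta(x_p,z).$$

**Lemma 5.7** *Let $w$ have skeleton $Z_k$. Then $\langle x_1{:}v_1,\dots,x_p{:}v_p\rangle\sqsubseteq w$ iff $v_i\sqsubseteq\gamma_{x_i}$ for all $i$.*

**Proof.** The "if" direction is immediate.

For the converse, we first show that for $x<y$, every embedding of $\beta(x,y)$ into $Z(x,y]$ uses both end positions. The highest letter of the factor occurs once, say at position $h$, and must be matched there. If $h<y$, the next letter of $\beta(x,y)$ is the highest letter of $Z(h,y]$, so its position is forced as well. This continues until position $y$ is reached. The left side is symmetric.

Now take an embedding of the whole word into $w$, and put $x_0=0$. We show by induction that $v_i$ starts in a gap with number at least $x_i$. This is trivial if $x_i=0$. Otherwise, the letters of $\beta(x_{i-1},x_i)$ are matched to skeleton positions greater than $x_{i-1}$, by the induction hypothesis if $i>1$. By the previous paragraph, these positions cannot all be smaller than $x_i$, which proves the inductive step.

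Symmetrically, $v_i$ ends in a gap with number at most $x_i$. Hence $v_i\sqsubseteq\gamma_{x_i}$. □

Given $\psi$, let $\mathcal T_\psi$ consist of the following tests.

1. Every word over $a_1,\dots,a_k$ of length at most $k+1$ is a test. It is positive if it is a subsequence of $Z_k$, and negative otherwise.
2. For every variable $x$, the words $\langle x{:}\mathtt t\rangle$ and $\langle x{:}\mathtt f\rangle$ are positive tests.
3. For every non-tautological clause, with distinct variables $x_1<\dots<x_p$, the word $\langle x_1{:}v_1,\dots,x_p{:}v_p\rangle$ is a negative test. Here $v_i=\mathtt{ft}$ if $x_i$ occurs positively, and $v_i=\mathtt{tf}$ otherwise.

All tests have length $O(k)$. Each is computable from an index in polynomial time; for group 1, use greedy matching on positions written in binary. Unused indices yield the positive test $\varepsilon$. A circuit for $\mathcal T_\psi$ can thus be constructed in polynomial time.

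Say that a gap has *value* 1 if it contains $\mathtt{tf}$ as a subsequence, and value 0 otherwise.

**Lemma 5.8** *(a) If $w$ passes $\mathcal T_\psi$, then $w$ has skeleton $Z_k$, each gap contains both $\mathtt t$ and $\mathtt f$, and the values of the gaps satisfy $\psi$.*

*(b) If $\nu$ satisfies $\psi$, then the word with skeleton $Z_k$ that has $\gamma_x=\mathtt{tf}$ for $\nu(x)=1$ and $\gamma_x=\mathtt{ft}$ for $\nu(x)=0$ passes $\mathcal T_\psi$.*

**Proof.** (a) The skeleton is $Z_k$ by group 1 and Lemma 5.6. Each gap contains both letters by group 2 and Lemma 5.7. A gap of value 0 therefore contains $\mathtt{ft}$. If the values falsified a clause, then by Lemma 5.7 the negative test of that clause would be a subsequence of $w$.

(b) Groups 1 and 2 are clearly passed. By Lemma 5.7, the test of a clause is a subsequence of this word iff $\nu$ falsifies the clause. □

**Theorem 5.9** *Secure Planning and Unbounded Secure Planning are* NEXPTIME*-complete for cumulative domains. Hardness holds even for plain domains in which every single action is always executable and the `always` section applies default negation to no fluent, with the goal* `ok, not boom`.

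**Proof.** Secure Planning is in NEXPTIME by [4, Theorem 5.6]. For the unbounded problem, Lemma 5.1 and Theorem 5.2 show that it suffices to guess a plan of length at most $n(2n+1)^n$. The sets $S_j$ can then be computed in exponential time.

For hardness, take the lock problem of $\mathcal T_\psi$. By Lemmas 3.1 and 5.8, $\psi$ is satisfiable if there is a secure plan of any length. Conversely, if $\psi$ is satisfiable, then there is a secure plan of length exactly $3\cdot2^k-1$. □

With a fresh fluent added, the same reduction shows that Secure Planning is NEXPTIME-complete for domains that forget once.

### 5.3 Forgetting Once

In a cumulative domain, an action that may leave the state unchanged must leave it unchanged, by Lemma 2.1. Forgetting one literal removes this limitation, and allows the lock to start at an unknown moment.

**Theorem 5.10** *Unbounded Secure Planning is* EXPSPACE*-complete for domains that forget once. Moreover, there is a family of such problems, of size polynomial in $t$, whose shortest secure plans have length at least $2^{2^t}$.*

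**Proof.** For membership, guess the plan step by step, store only the current set $S_j$, and apply Savitch's theorem.

For hardness, we use the following problem. Given a succinct 3CNF $\psi$ with $2^k$ variables, decide whether there are $h\ge2$ and *rows* $\nu_1,\dots,\nu_h\in\{0,1\}^{2^{k-1}}$ such that

$(*)$ $\nu_1$ begins with 1, $\nu_h$ ends with 1, and each concatenation $\nu_i\nu_{i+1}$ satisfies $\psi$.

This problem is EXPSPACE-hard by the usual tableau encoding. Take a deterministic machine with exponential space and a unique accepting configuration, in which it loops. A row consists of a start flag, a configuration, auxiliary bits, and an end flag. The formula $\psi$ expresses three conditions:

- The second configuration is the successor of the first.
- If the start flag of the first row is set, the first configuration is the initial one.
- If the end flag of the second row is set, the second configuration is the accepting one.

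These are conjunctions of constraints on boundedly many bits, each computable from its index in polynomial time. The auxiliary bits of the first row split the constraints into clauses of size at most three.

We modify the lock problem of $\mathcal T_\psi$ by adding an action `end` and the fluents `wait`, `on`, `mid`, `off`, `begun`, `seen`, and `done`. The `initially` section is extended by

```
caused wait if not on.     caused on if not wait.
```

The new `always` section consists of the unique-action rules, the persistence rules for all literals except `wait`, and the following statements, with $j$ ranging as before.

```
caused wait if not on after wait.
caused on if not wait after wait, a_k.
caused mid after on, a_k.          caused off after mid, a_k.

caused p_j after p_{j-1}, c_{j,a}, a, on, not off.       a in Σ, a ≠ a_k
caused p_j after p_{j-1}, c_{j,f}, end, on, not off.
caused p_j after p_{j-1}, c_{j,a_k}, a_k, on, not mid.

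caused ok if neg.                  caused ok if p_j, len_j.
caused ok after end, not mid.      caused boom if p_j, len_j, neg, mid.

caused begun after t.    caused seen after a_k.    caused done after end.
executable t if not done.
executable a if begun, not done.                         a in Σ, a ≠ t
executable end if seen, not done.
```

The goal is `done, ok, not boom`. No transition introduces `wait`, so the domain forgets once.

By the executability conditions and the goal `done`, a secure plan starts with $\mathtt t$, contains $a_k$, and has `end` as its last action and nowhere else. Conversely, every action sequence of this shape can be executed on all trajectories. Reading `end` as $\mathtt f$, write such a sequence as

$$R_1\,a_k\,R_2\,a_k\cdots a_k\,R_h,$$

where $h\ge2$ and no $R_i$ contains $a_k$.

A trajectory is determined by a test and by the moment at which `on` becomes known. This happens initially, or at one of the occurrences of $a_k$, or never. All combinations occur.

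If `on` becomes known just before $R_h$, or never, then `mid` is never known. In this case `end` causes `ok`, and `boom` is not caused, so the goal holds.

Suppose that `on` becomes known just before $R_i$, where $i<h$. Then the next $a_k$ causes `mid`, and the one after it, if any, causes `off`. The rules for $p_j$ process exactly the word $R_ia_kR_{i+1}$. So the goal holds at the end iff this word passes the chosen test.

Hence the sequence is a secure plan iff all words $R_ia_kR_{i+1}$ pass $\mathcal T_\psi$.

Suppose that this is the case. By Lemma 5.8(a), each $R_i$ has skeleton $Z_{k-1}$, and the values of its gaps form a row $\nu_i$ such that every $\nu_i\nu_{i+1}$ satisfies $\psi$. The first gap of $R_1$ starts with $\mathtt t$ and contains $\mathtt f$, so it has value 1. The last gap of $R_h$ ends with $\mathtt f$ and contains $\mathtt t$, so it has value 1 as well. Thus $(*)$ holds.

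Conversely, given rows that satisfy $(*)$, encode them as in Lemma 5.8(b) and separate them by $a_k$. The resulting word starts with $\mathtt t$ and ends with $\mathtt f$. Replacing its last letter by `end` gives a secure plan.

Finally, apply the reduction to a machine that runs through all values of a counter with $2^t$ bits and then accepts. A secure plan exists, and every secure plan encodes at least $2^{2^t}$ rows. □

This construction also shows that the bounds of Section 5.1 depend on the answer set semantics. Remove `wait`, let `on` be initially present or absent, and give $a_k$ the nondeterministic effect "add `on`, or add nothing". The resulting transition system never deletes a literal, and it has the same secure plans. In a formalism that admits such effects, together with conditional effects and negative conditions, delete-free conformant planning is thus EXPSPACE-hard. In $\mathcal K$, the two outcomes cannot both be answer sets.

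## 6 Related Work

### 6.1 Planning Complexity

Theorem 5.9 strengthens the hardness part of [4, Theorem 5.6], whose trajectories change exponentially often. Haslum and Jonsson [7] proved that conformant planning without a length bound is EXPSPACE-complete, and Rintanen [16] showed this for deterministic actions. Those results concern domains with unrestricted deletions, whereas Theorem 5.10 needs a single deletion per trajectory. Plans of polynomial length are treated in [1, 17], and classical planning without deletions in [3]. We are not aware of an earlier analysis of cumulative secure planning.

### 6.2 Partially Ordered Automata and Subsequences

The closest work is that of Krötzsch, Masopust, and Thomazo [11] on partially ordered automata. They showed that universality is PSPACE-complete for such automata. They also studied the subclass in which self-loops are deterministic, where it is coNP-complete over a fixed alphabet and PSPACE-complete in general. By Lemma 2.1, the transition system of a cumulative $\mathcal K$ domain belongs to this subclass.

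Their Theorem 8 and Lemmas 14 and 15, which build on [2, 14], then imply that shortest secure plans have length less than $\binom{n+\mu+1}{n+1}$, where $\mu$ is the number of action sets. This already suffices for the membership part of Theorem 5.9. However, that bound is $n^{\Theta(n)}$ for $n^2$ sequential actions, and $2^{\Theta(n^2)}$ for $n$ concurrent actions. For polynomially many statements, Theorem 5.2 lowers both to $(O(\log n))^n$, and Theorem 5.3 shows that this is optimal.

Finding a word that contains some given subsequences and avoids others is the consistent supersequence problem, which is NP-hard for explicitly listed words [8, 5]. Our reduction needs a succinct version in which the words remain short. Its skeleton, and Lemma 5.6, are taken from Karandikar and Schnoebelen [9].

### 6.3 Counting Answer Sets

Branching on a violated rule is a standard way of enumerating minimal and stable models, cf. [12]. The fingerprint in Theorem 5.2 follows the idea of Kleitman and Winston [10]. We select it backwards in time, so that a single fingerprint serves all programs along a trajectory. The antichain argument in Theorem 5.4 adapts Lubell's chain counting [13].

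## 7 Conclusion

Forbidding the loss of knowledge lowers the complexity of optimistic planning in $\mathcal K$ to NP, but secure planning remains NEXPTIME-complete. What the restriction does control is the length of secure plans. We have determined the worst-case length exactly in terms of the number of fluents, and up to a constant factor in the base when the number of statements is bounded by some $N\ge n^3$. Forgetting a single literal once restores doubly exponential plans and EXPSPACE-completeness.

We have not optimized the constants in Theorem 5.3. It remains open whether $\Lambda(n,n^c)^{1/n}/\log n$ converges for fixed $c\ge3$, and if so, to which limit.

## References

[1] C. Baral, V. Kreinovich, and R. Trejo. Computational complexity of planning and approximate planning in the presence of incompleteness. *Artificial Intelligence*, 122:241–267, 2000.

[2] J. Brzozowski and F. Fich. Languages of R-trivial monoids. *Journal of Computer and System Sciences*, 20:32–49, 1980.

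[3] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69:165–204, 1994.

[4] T. Eiter, W. Faber, N. Leone, G. Pfeifer, and A. Polleres. A logic programming approach to knowledge-state planning: Semantics and complexity. arXiv:cs/0112006, 2001.

[5] C. Fraser. Consistent subsequences and supersequences. *Theoretical Computer Science*, 165:233–246, 1996.

[6] M. Gelfond and V. Lifschitz. Classical negation in logic programs and disjunctive databases. *New Generation Computing*, 9:365–385, 1991.

[7] P. Haslum and P. Jonsson. Some results on the complexity of planning with incomplete information. In *Proceedings ECP'99*, 1999.

[8] T. Jiang and M. Li. On the complexity of learning strings and sequences. *Theoretical Computer Science*, 119:363–371, 1993.

[9] P. Karandikar and P. Schnoebelen. The height of piecewise-testable languages and the complexity of the logic of subwords. *Logical Methods in Computer Science*, 15(2), 2019. arXiv:1511.01807.

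[10] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41:167–172, 1982.

[11] M. Krötzsch, T. Masopust, and M. Thomazo. Complexity of universality and related problems for partially ordered NFAs. *Information and Computation*, 255:177–192, 2017. arXiv:1609.03460.

[12] Z. Lonc and M. Truszczyński. Computing minimal models, stable models and answer sets. *Theory and Practice of Logic Programming*, 6(4):395–449, 2006.

[13] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

[14] T. Masopust and M. Thomazo. On Boolean combinations forming piecewise testable languages. *Theoretical Computer Science*, 682:165–179, 2017.

[15] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[16] J. Rintanen. Complexity of planning with partial observability. In *Proceedings ICAPS 2004*, 2004.

[17] H. Turner. Polynomial-length planning spans the polynomial hierarchy. In *Proceedings JELIA 2002*, 2002.
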